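\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Multicast Network Design Game on a Ring:\\ A Short Proof of the $\frac43$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mamageishvili and Mihal\'ak that the price of stability of the multicast network design game on a ring is at most $\frac43$. The original proof follows a best-response dynamics and rests on eight dual solutions produced by a linear programming solver. Ours uses three inequalities and needs neither the dynamics nor a computer. It also gives a stronger statement: on a ring, either the optimum is a Nash equilibrium, or every minimizer of the potential costs at most $\frac43$ times the optimum.
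\end{abstract}

\section{Introduction}

In a network design game, each of $n$ players selects a path between her two terminals in a graph with edge costs, and the cost of every edge is split evenly among its users. The game is \emph{multicast} if all players have one terminal in common. As a congestion game it has an exact potential function, and every minimizer of this function is a pure Nash equilibrium~\cite{Rosenthal}.

The price of stability compares the cheapest equilibrium with the cheapest feasible network. Anshelevich et al.~\cite{Anshelevich} bounded it by the harmonic number $H_n$, by comparing the potential of a potential minimizer with that of an optimum. For undirected graphs the true value is unknown. It is constant when every vertex hosts a player and there is a common target~\cite{Bilo}. A recent preprint~\cite{Rerouting} gives $O(\log\log n)$ for multicast games and $O((\log\log n)^2)$ in general. The cost of potential minimizers was studied in its own right by Kawase and Makino~\cite{Kawase}.

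On rings the exact values are known. Fanelli et al.~\cite{Fanelli} obtained the tight bound $\frac32$ for arbitrary terminals and asked about the multicast case. Mamageishvili and Mihal\'ak~\cite{MM} showed that the answer is $\frac43$. They start in the optimum, let players deviate one after another, and bound the cost of the final equilibrium by a linear program that depends on the number of deviations. Each of the numbers $1,\dots,7$ has its own computed dual solution, and an eighth one covers all longer runs. We know of no other proof of this theorem. (The bound $\frac43$ announced in~\cite[Section~10.2.3]{Senge} concerns a different quantity from~\cite{MM}, the myopic sequential price of stability.)

In this paper we prove the theorem by looking at a different equilibrium, the potential minimizer. This may seem a poor choice, since~\cite{MM} reports rings on which it costs $1.99992$ times the optimum. We show that on a ring it can exceed $\frac43$ times the optimum only when the optimum is itself an equilibrium, and then there is nothing to prove. The argument uses three facts: some player wants to leave the optimum, the minimizer has no larger potential than the optimum, and it has no larger potential than its two neighboring profiles. If the minimizer differs from the optimum in one player, the bound follows in two lines. A single explicit combination handles every larger difference.

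Several ingredients come from earlier work. Fanelli et al.~\cite{Fanelli} already used instability of the optimum to control other equilibria: on a ring with price of stability above $1$, every equilibrium costs at most twice the optimum. The normal form of the ring below is that of~\cite{MM}. Inequality~\eqref{eq:B} is the potential comparison of~\cite{Anshelevich}, which~\cite{MM} applies to rings to bound the cost of potential minimizers by twice the optimum. Our case $k=1$ uses the same two comparisons as the one-deviation case of~\cite{MM}. What is new is the bound $\frac43$ for potential minimizers when the optimum is unstable, and the combination that proves it.

\section{Preliminaries}

A \emph{multicast game on a ring} is given by a cycle with edge costs $c_e\ge0$, a target vertex $t$, and $n$ players, each with a source vertex. A player's strategy is a simple path from her source to $t$. Players located at $t$ use no edge and are ignored. If $n_e$ players use edge $e$ in a strategy profile, each of them pays $c_e/n_e$ for it. A profile is a \emph{Nash equilibrium} if nobody can lower her payment by changing her path alone. The \emph{cost} of a profile is the total cost of the edges in use, and $\OPT$ is the least cost of a profile. The \emph{price of stability} is the least cost of a Nash equilibrium divided by $\OPT$.

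Write $H_m=1+\frac12+\dots+\frac1m$ and $H_0=0$. The \emph{potential} of a profile is $\Phi=\sum_e c_eH_{n_e}$, and a \emph{potential optimum} is a profile that minimizes $\Phi$. When one player changes her path, $\Phi$ changes exactly as her payment does. Hence every potential optimum is a Nash equilibrium~\cite{Rosenthal}.

Cut the ring at $t$ and draw it as a line with a copy of $t$ at each end, so that every player goes either \emph{left} or \emph{right}. The players divide the line into $n+1$ segments. (Players with the same source are ordered arbitrarily and separated by segments of cost $0$.) Every strategy is a union of segments, so we may regard each segment as a single edge without affecting payments, costs or potentials.

Number the edges from left to right by consecutive integers, in such a way that \emph{a most expensive edge gets the number $0$}. Let $a_l$ be the cost of edge $l$, and put $a_l=0$ if there is no edge $l$. For an edge $j$, let $S_j$ be the profile in which all players avoid $j$. Every player lies between two edges and must reach one end of the line, so no profile avoids two edges. Thus $S_0$ is an optimum, and
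\[
\OPT=\sum_{l\ne0}a_l,\qquad \mathrm{cost}(S_j)=\OPT+a_0-a_j .
\]
In $S_j$, edge $l$ is used by the $|l-j|$ players between $l$ and $j$. The potential of $S_j$ is therefore
\[
f(j)=\sum_l a_lH_{|l-j|}.
\]
We use this formula to define $f(j)$ for every integer $j$.

\section{Price of Stability for Multicast on Rings}

We first recall the lower bound of Anshelevich et al.~\cite{Anshelevich}. Take two players and three edges of costs $2$, $1+\varepsilon$, $2$, where $0<\varepsilon<1$. A player who uses the middle edge pays more than $2$, and so prefers her direct edge to $t$. The only equilibrium thus costs $4$, while $\OPT=3+\varepsilon$. Hence the constant in the following theorem is best possible.

\begin{theorem}\label{thm:main}
In a multicast game on a ring, either the optimum $S_0$ is a Nash equilibrium, or every potential optimum costs at most $\frac43\OPT$. In particular, the price of stability is at most $\frac43$.
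\end{theorem}

Two lemmas prepare the proof. The first lets us work with the profiles $S_j$ only.

\begin{lemma}\label{lem:tree}
Every potential optimum has the same cost as some $S_k$, where $k$ is an edge that minimizes $f$ over all integers.
\end{lemma}

\begin{proof}
Suppose that $r$ players go left in a potential optimum $P$, and let $k$ be the edge with exactly $r$ players to its left. An edge $l<k$ has only $r-(k-l)$ players to its left, so at least $k-l$ of the players going left cross it. Symmetrically, an edge $l>k$ has at least $l-k$ users. Hence $\Phi(P)\ge f(k)$, term by term. As $P$ is a potential optimum, equality holds. So every edge of positive cost has as many users in $P$ as in $S_k$, and $k$ minimizes $f$ among the edges. Moving $j$ past the first or the last edge increases its distance to all edges, and cannot decrease $f(j)$.
\end{proof}

The second lemma is an elementary estimate on harmonic numbers.

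\begin{lemma}\label{lem:g}
Let $k\ge2$ and $h=H_k$. For integers $l\neq0$ put
\[
g(l)=\frac{2(h-1)}{|l|}+H_{|l|}-H_{|l-k|}.
\]
Then $g(k)\le 2h-1$, $\;g(k\pm1)\le h-\frac13$, and $g(l)\le h-\frac23$ for all other $l$.
\end{lemma}

\begin{proof}
The first claim holds because $g(k)=\frac2k(h-1)+h$. For the others we use
\begin{equation}\label{eq:H}
2H_m-1\le\tfrac23(m+1)\qquad(m\ge2).
\end{equation}
This is an equality for $m=2$, and from there on the left side grows by at most $\frac23$ per step.

For $l\le-2$ we have $g(l)\le h-1$, since $|l|<|l-k|$. Also $g(-1)=h-1-\frac1{k+1}$ and $g(1)=h-1+\frac1k$. The last value is at most $h-\frac23$ unless $k=2$, in which case it is $g(k-1)=h-\frac12$.

For $2\le l<k$, inequality~\eqref{eq:H} gives
\[
\frac{2(h-1)}{l}=\frac2l\,(h-H_l)+\frac{2H_l-2}{l}\le h-H_l+\frac23 .
\]
So $g(l)\le h+\frac23-H_{k-l}$, which suffices because $H_1=1$ and $H_2=\frac32$.

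For $l>k$, the function $g(l)=\frac{2(h-1)}l+\frac1l+\dots+\frac1{l-k+1}$ is decreasing, so only its first two values matter. By~\eqref{eq:H} and $k\ge2$,
\begin{align*}
g(k+1)&=h-1+\frac{2h-1}{k+1}\le h-\frac13,\\
g(k+2)&=h-\frac32+\frac1{k+2}\Bigl(2h-1+\frac{k+2}{k+1}\Bigr)
\le h-\frac32+\frac23\cdot\frac{k+3}{k+2}\le h-\frac23. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Potential optima are Nash equilibria, so the second statement follows from the first. Assume that $S_0$ is not a Nash equilibrium. Fix a potential optimum and take $k$ from Lemma~\ref{lem:tree}. Its cost is $\OPT+a_0-a_k$, so we have to show that
\begin{equation}\label{eq:goal}
a_0\le\tfrac13\OPT+a_k .
\end{equation}
This is trivial for $k=0$. Reflecting the line if necessary, we assume $k\ge1$.

Some player gains by leaving $S_0$. On her new path she pays for edge $0$ alone, whereas in $S_0$ she pays at most $a_l/|l|$ for each edge $l\neq 0$. Hence
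\begin{equation}\label{eq:A}
a_0\le\sum_{l\ne0}\frac{a_l}{|l|}.
\end{equation}
The inequality $f(k)\le f(0)$ reads
\begin{equation}\label{eq:B}
H_k\,a_0\le\sum_{l\ne0}\bigl(H_{|l|}-H_{|l-k|}\bigr)a_l .
\end{equation}
Finally, $f(k-1)+f(k+1)-2f(k)\ge0$. In this expression $a_k$ has coefficient $2$, and $a_{k\pm d}$ has the negative coefficient $\frac1{d+1}-\frac1d$ for every $d\ge1$. Dropping the terms with $d\ge2$ gives
\begin{equation}\label{eq:C}
a_{k-1}+a_{k+1}\le4a_k .
\end{equation}

Let $k=1$. Since $a_2\le a_0$, inequality~\eqref{eq:C} gives $a_2\le2a_1$. In~\eqref{eq:B} the coefficients with $l<0$ are negative, so
\[
a_0\le\sum_{l\ge1}\frac{a_l}{l}\le\tfrac13\OPT+\tfrac23a_1+\tfrac16a_2\le\tfrac13\OPT+a_1 .
\]

Let $k\ge2$ and $h=H_k$. Add $2(h-1)$ times~\eqref{eq:A} to~\eqref{eq:B}, and then apply Lemma~\ref{lem:g} and~\eqref{eq:C}:
\begin{align*}
(3h-2)\,a_0\le\sum_{l\ne0}g(l)\,a_l
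&\le\bigl(h-\tfrac23\bigr)\OPT+\bigl(h-\tfrac13\bigr)a_k+\tfrac13(a_{k-1}+a_{k+1})\\
&\le\bigl(h-\tfrac23\bigr)\OPT+(h+1)\,a_k .
\end{align*}
Since $h\ge\frac32$, we have $h+1\le3h-2$. Dividing by $3h-2$ yields~\eqref{eq:goal}.
\end{proof}

\section{Conclusions}

In every multicast game on a ring, one of two canonical profiles, the optimum or a potential optimum, is a Nash equilibrium of cost at most $\frac43\OPT$. In particular, the expensive potential optima found in~\cite{MM} can occur only in games whose price of stability is $1$.

The one weight that replaces the numerical tables has a simple origin. Suppose that $k$ is large and that~\eqref{eq:A} is added to~\eqref{eq:B} with weight $w$. Then $a_0$ gets the coefficient $w+h$, its neighbors get about $w-h$, and the edges near $k$ get about $h$. Balancing the last two suggests $w\approx2h$, and with it the ratio $\frac13$ in~\eqref{eq:goal}. It would be interesting to know whether instability of the optimum also improves the bounds for potential optima on other topologies.

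\end{document}
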